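\documentclass{article}
\usepackage[american]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}

\begin{document}

\title{$(m,k)$--firm tasks under DBP: a three-sentence proof of Goossens' periodicity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goossens bounded the eventual period of a feasible Distance Based Priority (DBP) schedule of synchronous, constrained-deadline, $(m,k)$--firm periodic tasks, for any deterministic and memoryless tie-breaker. We prove this theorem in three sentences, for arbitrary initial $k$-sequences, by counting the tails of the schedule. The proof is shorter than the original, but rests on the same pigeonhole idea. We add two complements: (i) the feasibility interval derived from the theorem can fail when the system starts from an error state, and we repair it; (ii) for $n=3r$ tasks with $(1,2)$--firm constraints whose $k$-sequences are updated at deadlines, the period bound can be reached up to a factor $3n/2$ by a suitable tie-breaker.
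\end{abstract}

\section{Introduction}

A periodic task is $(m,k)$--firm if it may miss deadlines, provided that every window of $k$ successive jobs contains $m$ or more successes. The model is due to Hamdaoui and Ramanathan~\cite{Hamdaoui1995}. So is the Distance Based Priority (DBP) scheduler, which remembers the last $k$ outcomes of each task, its \emph{$k$-sequence}, and serves first the task that is nearest to a violation. Because of this memory, a DBP-schedule need not repeat after one hyper-period. To validate a system by simulation, one has to know when it does repeat.

\paragraph{Related research.}
Goossens~\cite[Theorem~1]{Goossens2008} considered synchronous constrained-deadline tasks and deterministic memoryless tie-breakers. He showed that a feasible DBP-schedule eventually has a period that is a multiple of the hyper-period $P$ and is at most $NP$, where $N$ counts the combinations of $k$-sequences that satisfy all constraints. His proof, the simplest we know of, is already a single paragraph. It describes the system state, compares its components at the multiples of $P$, finds a repeated state, and passes from the repeated state to a repeated schedule.

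Periodicity under deterministic memoryless schedulers is also studied for hard deadlines on multiprocessors, by Cucu and Goossens~\cite{Cucu2008} and by Grolleau et al.~\cite{Grolleau2013}; the latter likewise count states. Kluge~\cite{Kluge2017} analyzes further schedulers for $(m,k)$--firm tasks.

\paragraph{This research.}
We prove Goossens' theorem under the same hypotheses and with the same bound. The proof uses the fact that the initial $k$-sequences are a free parameter: a DBP-schedule cut at a multiple of $P$ is again a DBP-schedule, with other initial $k$-sequences. We can therefore count these \emph{tails} directly, and the equality of two tails is the very definition of periodicity. The proof also covers initial error states, which are allowed in~\cite{Goossens2008} but are absent from the count made there.

The simplification is modest. It lies in the organization of the argument, and we have not found a proof based on a different idea. Looking at the multiples of $P$ and applying the pigeonhole principle both come from~\cite{Goossens2008}. Detecting periodicity by counting the pieces of an infinite word is classical, and goes back at least to Morse and Hedlund~\cite{Morse1938}.

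Two complements, which the proof does not use, appear to be new. When the system starts from an error state, $[0,NP)$ need not be a feasibility interval, and we give one that is. For a family of $n$ tasks with $(1,2)$--firm constraints, updates at deadlines and a suitable tie-breaker, the period is at least $2NP/(3n)$.

\paragraph{Organization.}
The model is fixed in Section~\ref{sec:model}, and Section~\ref{sec:initial} illustrates the effect of an initial error state. The theorem is proved in Section~\ref{sec:periodicity}, from the definitions alone. Section~\ref{sec:test} derives the schedulability test and Section~\ref{sec:conclusion} concludes.

\section{Definitions and assumptions}\label{sec:model}

The model is that of~\cite{Goossens2008}. Non-preemptive tasks $\tau_1,\ldots,\tau_n$ share one processor, and all parameters are integers. Task $\tau_i$ releases a job at each of the times $0,T_i,2T_i,\ldots$. The job needs $C_i$ time units and has relative deadline $D_i\le T_i$. Deadlines are firm: a job that cannot finish in time is discarded, at its deadline at the latest. The hyper-period is $P\equals\lcm(T_1,\ldots,T_n)$.

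\begin{Definition}[$k$-sequence]
The $k$-sequence of $\tau_i$ is a word of $k_i$ bits whose initial value is arbitrary. For each job, the leftmost bit is removed and the outcome is appended: $1$ for a met deadline, $0$ for a missed one. The word is \emph{valid} if it has at least $m_i$ ones, and is an \emph{error state} otherwise.
\end{Definition}

The update may be made when a job leaves the system or at its deadline. Either convention will do, except in Observation~\ref{obs:long}. Updates precede the releases and decisions of the same instant. We write $W(t)$ for the vector of the $n$ $k$-sequences at time $t$, and call a vector valid if all its entries are. The number of valid vectors is
\[
N\equals\prod_{i=1}^{n}\sum_{j=m_i}^{k_i}\binom{k_i}{j}.
\]

\begin{Definition}[DBP]
The \emph{distance} of a task is the least number of further misses that puts its $k$-sequence in an error state. When the processor is free, DBP starts an active task of least distance. The tie-breaker is \emph{deterministic and memoryless}: for a given task set, the choice is a function of the set of active tasks, the current $k$-sequences, and the time since the latest release of each task.
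\end{Definition}

A schedule records the execution of the jobs and their releases, each release being labeled with the current $k$-sequence of its task. For a fixed task set and tie-breaker, $\sigma_W$ denotes the DBP-schedule with initial vector $W$. A schedule is \emph{feasible} if, for each $i$, every $k_i$ consecutive jobs of $\tau_i$ include at least $m_i$ successes.\footnote{One may also constrain the windows that overlap the fictive initial bits. This makes fewer schedules feasible, so Theorem~\ref{thm:period} covers that reading too.}

\begin{Definition}[Tail, period]
The \emph{tail} of a schedule at time $t$ is its restriction to $[t,\infty)$, shifted to begin at $0$. The schedule is \emph{eventually periodic, with period} $p>0$, if its tails at $t$ and $t+p$ are equal for some $t$.
\end{Definition}

Since releases belong to the schedule, any period is a multiple of each $T_i$, and hence of $P$.

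\section{The initial $k$-sequences}\label{sec:initial}

A feasible schedule may begin in an error state~\cite[Example~1]{Goossens2008}. Its first vectors are then not among the $N$ valid ones. This is why our count starts only after the initial bits have been shifted out. The next example shows that the delay matters.

\begin{table}[ht]
\centering
\begin{tabular}{|lcccccc|}
\hline
 & $T_i$ & $D_i$ & $C_i$ & $m_i$ & $k_i$ & initial $k$-sequence\\
\hline
$\tau_1$ & 4 & 1 & 1 & 1 & 1 & $[0]$\\
$\tau_2$ & 2 & 2 & 1 & 1 & 1 & $[1]$\\
\hline
\end{tabular}
\caption{A system with $N=1$ and $P=4$.\label{table:example}}
\end{table}

\begin{Example}\label{ex:error}
Schedule the tasks of Table~\ref{table:example} by DBP, breaking ties in favor of the shorter period. At time $0$ the distances are $0$ and $1$. Thus $\tau_1$ runs in $[0,1)$, and $\tau_2$ runs in $[1,2)$ and $[2,3)$. Every job released in $[0,NP)=[0,4)$ succeeds. At time $4$ both distances are $1$, so $\tau_2$ runs in $[4,5)$ and $\tau_1$ violates its constraint.
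\end{Example}

Hence the feasibility interval $[0,NP)$ of~\cite[Corollary~2]{Goossens2008} cannot be used with arbitrary initial $k$-sequences. The bound on the period is not affected, as we now show.

\section{Periodicity}\label{sec:periodicity}

\begin{Theorem}[Goossens~\cite{Goossens2008}]\label{thm:period}
Consider synchronous constrained-deadline $(m,k)$--firm periodic tasks, with any initial $k$-sequences and any deterministic memoryless tie-breaker. If the DBP-schedule is feasible, then it is eventually periodic, with a period that is a multiple of $P$ and is at most $NP$.
\end{Theorem}

\begin{proof}
At each time $qP$ ($q\in\mathbb{N}$), just as at time $0$, every task releases a job and no earlier job remains (as $D_i\le T_i$); the scheduler being deterministic and memoryless, the tail at $qP$ is therefore $\sigma_{W(qP)}$.

Once $qP\ge\max_i k_iT_i$, the vector $W(qP)$ records the last $k_i$ actual jobs of each $\tau_i$, so by feasibility it is one of the $N$ valid vectors.

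Among $N+1$ consecutive such values of $q$, two values $a<b$ thus give the same tail, and $(b-a)P\le NP$ is a period.
\end{proof}

One might hope to bypass the count by using the priority rule of DBP to obtain a much shorter period. The following observation shows that no much smaller bound holds for all the systems that the theorem covers. It adapts the Eulerian construction of de~Bruijn sequences~\cite{Good1946}.

\begin{Observation}[Long periods]\label{obs:long}
Take $n=3r$ tasks ($r\ge1$) with $T_i=D_i=2r$, $C_i=1$ and $(m_i,k_i)=(1,2)$, so that $N=3^n$. Suppose that $k$-sequences are updated at deadlines. For some valid initial vector and some deterministic memoryless tie-breaker, the DBP-schedule is feasible and its least period is at least $2NP/(3n)$.
\end{Observation}

\begin{proof}
Form a directed graph whose vertices are the sets of $r$ tasks, with an arc $(X,Y)$ whenever $X$ and $Y$ are disjoint. It has $L\equals(3r)!/(r!)^3$ arcs. Two sets that differ by one exchange avoid $2r-1\ge r$ tasks and so have a common neighbor; hence the graph is connected. In-degrees equal out-degrees, so by Euler's theorem some circuit uses each arc exactly once.

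Associate with the arc $(X,Y)$ the valid vector that gives $[01]$ to the tasks of $X$, $[10]$ to those of $Y$, and $[11]$ to the others. Let $(Y,Z)$ be the next arc of the circuit. On this vector, let the tie-breaker rank the tasks of $Z$ last. All remaining ties are broken by index.

A vector stays unchanged until the end of the hyper-period, in which exactly $2r$ jobs run. The tasks of $Y$ have distance $1$ and run first. All others have distance $2$, so exactly the tasks of $Z$ miss, and the next vector is that of $(Y,Z)$. Started from the vector of any arc, the schedule thus follows the circuit. It is feasible and its least period is $LP$.

Finally, $rL/27^r$ equals $2/9$ for $r=1$, and passing from $r$ to $r+1$ multiplies it by $(9r^2+9r+2)/(9r^2+9r)>1$. Hence $L\ge 2\cdot27^r/(9r)=2N/(3n)$.
\end{proof}

\section{Exact schedulability test}\label{sec:test}

\subsection{Feasibility interval}

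Let $q_0\equals\lceil\max_i k_iT_i/P\rceil$ and $I\equals[0,(q_0+N)P)$.

\begin{Corollary}\label{cor:interval}
For tasks, initial $k$-sequences and tie-breakers as in Theorem~\ref{thm:period}, $I$ is a feasibility interval: the DBP-schedule is feasible if and only if, for each $i$, every $k_i$ consecutive jobs of $\tau_i$ released in $I$ include at least $m_i$ successes.
\end{Corollary}

\begin{proof}
Necessity is clear. Conversely, the condition makes $W(qP)$ valid for $q_0\le q\le q_0+N$, which is all that the proof of Theorem~\ref{thm:period} needs. So the tails at $aP$ and $bP$ are equal for some $q_0\le a<b\le q_0+N$.

The outcomes of any $k_i$ consecutive jobs of $\tau_i$ form the label of a release of $\tau_i$ at some time $t\ge k_iT_i$. If $t\le bP$, this label is valid by the condition. If $t>bP$, periodicity makes it equal to the label of a release of $\tau_i$ in $(aP,bP]$, which is valid by the first case.
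\end{proof}

\subsection{Exact algorithm}

Simulate the jobs released in $I$, and reject as soon as $k_i$ consecutive jobs of some $\tau_i$ include fewer than $m_i$ successes. Otherwise accept. By Corollary~\ref{cor:interval} this test is exact. In Example~\ref{ex:error} we have $I=[0,8)$, and the violation is detected.

\section{Conclusion}\label{sec:conclusion}

For synchronous constrained-deadline tasks and deterministic memoryless tie-breakers, a feasible DBP-schedule has at most $N$ different tails at large multiples of $P$. Goossens' theorem follows at once. So does a feasibility interval that remains correct when the system starts from an error state.

\paragraph{Future work.}
The tie-breaker of Observation~\ref{obs:long} is designed to delay repetition. We do not know the longest possible period when ties are broken by Rate Monotonic or by Earliest Deadline First.

\end{document}
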